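# Worst-case distribution analysis of balanced pseudoconvex chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Uniformity Principle identifies the worst even unimodal distribution when the target set is convex and symmetric. We study it for balanced pseudoconvex sets, a class that includes the nonconvex sets defined by bounding the spectral radius of a matrix linear in the data. For complex, rotation invariant data the uniform distribution is exactly the worst case in Khintchine's family. Among open balanced sets, the principle holds in all linear parametrizations precisely for the convex sets in the real case and the pseudoconvex sets in the complex case. If $k$ of the parameters are real and the risk level is $\varepsilon\le 1/2$, the principle holds for all balanced pseudoconvex sets after the data are shrunk by a factor of order $\max\{1,(k/\ln(1/\varepsilon))^{1/4}\}$. This order is optimal, even for spectral radii.

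**Key words.** Uniformity Principle – Ambiguous Chance Constraints – Probabilistic Robustness – Spectral Radius – Plurisubharmonic Functions

## 1. Introduction

Let $W$ be a random vector whose distribution $\mu$ is known only to lie in a family $\mathcal P$, and let $g$ be a bounded measurable function. A worst-case distribution is a solution of

$$\operatorname*{Min}_{\mu\in\mathcal P}\ \mathbb E_\mu[g(W)]. \tag{1}$$

For $g=\mathbb 1_S$, the optimal value of (1) decides the ambiguous chance constraint $\inf_{\mu\in\mathcal P}\mu(S)\ge1-\varepsilon$.

Shapiro [15] considered *Khintchine's family*. In its basic form it consists of the laws of componentwise products $W=ZU$, where $U$ is uniform on $[-1,1]^n$ and $Z\in[0,1]^n$ is any random vector independent of $U$. This covers all vectors in the cube with independent, even, unimodal coordinates. He proved that the law of $U$ solves (1) when $g$ is even and quasi-concave. The case of independent coordinates and a convex symmetric set $S$ is the Uniformity Principle of Barmish and Lagoa [3]; see also [14].

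The principle was introduced to justify uniform sampling in robustness analysis of control systems (see [3, 16]). However, the parameters for which a system is stable seldom form a convex set. For general sets one can reduce (1) to deterministic $Z$ [15, Proposition 1], but this leaves a global optimization problem in $n$ variables. Other results for general sets (e.g., [2, 4]) concern densities that depend only on a norm of the data. In this paper we replace convexity by a property that spectral stability conditions do have.

Recall that an upper semicontinuous function $\mathbb C^n\to[-\infty,\infty)$ is *plurisubharmonic* (psh) if on every complex line it is subharmonic or identically $-\infty$. We refer to [12] for elementary properties. Call $h:\mathbb C^n\to[0,\infty)$ a *psh gauge* if $\ln h$ is psh and $h(\zeta w)=|\zeta|h(w)$ for all $\zeta\in\mathbb C$. Such an $h$ is locally bounded, and $h^q$ is psh for every $q>0$. A set $S$ is *balanced* if $\zeta S\subset S$ for all scalars with $|\zeta|\le1$. The sets $\{h<1\}$, with $h$ a psh gauge, are exactly the *balanced pseudoconvex domains* [13].

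Norms are psh gauges, and so are maxima of finitely many psh gauges. If a matrix $A(w)$ is linear in $w$, its spectral radius $\rho(A(w))$ is a psh gauge by Vesentini's theorem [17]. Already for $2\times2$ matrices this gives nonconvex sets such as $\{|w_1w_2|<1\}$. If $A_0$ is Hurwitz (its eigenvalues have negative real parts), then

$$h(w):=\sup_{\operatorname{Re}s\ge0}\rho\big((sI-A_0)^{-1}A(w)\big)$$

is continuous and is a supremum of psh gauges, hence a psh gauge. It defines the set

$$S=\{w:\ A_0+\zeta A(w)\text{ is Hurwitz for all }\zeta\in\mathbb C,\ |\zeta|\le1\}. \tag{2}$$

Membership in (2) is a test of stability under a common change of gain and phase. It implies stability of $A_0+A(w)$.

We obtain three results. For complex data the Uniformity Principle holds for every balanced pseudoconvex domain (Theorem 1). Among open balanced sets, the principle in all linear parametrizations forces pseudoconvexity for complex data and convexity for real data (Theorem 2). Real data therefore incur a loss, and Theorem 3 determines its exact order on the class of psh gauges, in both the number of real parameters and the risk level.

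## 2. Derivations for complex data

We allow matrix blocks, as is customary in robust control. Let $E:=\times_{j=1}^J\mathbb C^{p_j\times q_j}$. Let $K\subset E$ be a bounded balanced pseudoconvex domain that is invariant under the maps $(w_j)\mapsto(P_jw_jQ_j)$ with $P_j,Q_j$ unitary. A product of operator norm balls is an example.

Let $U$ be uniform on $K$. *Khintchine's family on $K$* consists of the laws of

$$W=(Z_jU_jZ_j')_{j=1}^J,$$

where the random square matrices $Z_j,Z'_j$ have operator norm at most one, have an arbitrary joint law, and are independent of $U$.

If the blocks are scalars and $K$ is a polydisc, this family contains all laws on $K$ with independent coordinates whose densities are nonincreasing functions of the modulus. Indeed, each such density is a mixture of uniform densities on discs.

**Theorem 1.** *Let $\mathcal P$ be Khintchine's family on $K$. Let $g:E\to\mathbb R$ be bounded, and suppose that every set $\{g>t\}$ is empty or a balanced pseudoconvex domain. Then the uniform distribution on $K$ solves* (1). *In particular, for every balanced pseudoconvex domain $S$,*

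$$\min_{\mu\in\mathcal P}\mu(S)=\mathbb P(U\in S). \tag{3}$$

*Moreover, $\mathbb P\big((e^{t_j}U_j)_{j=1}^J\in S\big)$ is a log-concave function of $t\in\mathbb R^J$.*

The proof rests on Berndtsson's complex version of Prékopa's theorem ([6]; see also [7, Theorem 1.2]). We use it in the following form. If $\Omega\subset\mathbb C^m\times\mathbb C^n$ is a pseudoconvex domain and every fiber $\Omega_t:=\{w:(t,w)\in\Omega\}$, $t\in\mathbb C^m$, is nonempty, bounded and balanced, then $-\ln\operatorname{vol}(\Omega_t)$ is psh in $t$.

**Lemma 1.** *If $S\subset E$ is a balanced pseudoconvex domain, then $\varphi(T):=-\ln\mathbb P(TU\in S)$ is psh on the space of complex linear maps $T:E\to E$.*

*Proof.* Let $h_K$ and $h$ be the gauges of $K$ and $S$, and put

$$\Omega:=\{(T,w):\max\{h_K(w),h(Tw)\}<1\}.$$

This is a sublevel set of a psh function on the whole space, so it is pseudoconvex. Its fibers $K\cap T^{-1}S$ are bounded, balanced and contain $0$. In particular, $\Omega$ is connected. Berndtsson's theorem gives the assertion. □

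*Proof of Theorem 1.* By conditioning, it is enough to prove (3) for deterministic $Z_j,Z_j'$. Consider a square matrix $Z$ of norm at most one, with singular value decomposition $Z=P\operatorname{diag}(\sigma_i)Q$. Define

$$Z(\zeta):=P\operatorname{diag}\Big(\frac{\zeta+\sigma_i}{1+\sigma_i\zeta}\Big)Q,$$

where the fraction is read as $1$ if $\sigma_i=1$. This function is holomorphic near the closed unit disc, equals $Z$ at $0$, and is unitary for $|\zeta|=1$.

Put $T(\zeta)w:=(Z_j(\zeta)w_jZ_j'(\zeta))_j$. For $|\zeta|=1$ the vector $T(\zeta)U$ is uniform on $K$, so $\varphi(T(\zeta))=\varphi(I)$. By Lemma 1 the function $\varphi(T(\zeta))$ is subharmonic. Hence $\varphi(T(0))\le\varphi(I)$, which proves (3). Applying (3) to the sets $\{g>t\}$ and integrating in $t$ gives the assertion about $g$.

Finally, compose $\varphi$ with the maps $w\mapsto(e^{t_j}w_j)_j$, $t\in\mathbb C^J$. The result is psh in $t$ and depends only on $\operatorname{Re}t$. It is therefore convex in $\operatorname{Re}t$. □

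Thus the ambiguous chance constraint is an ordinary one under the uniform law. If the sizes $e^{t_j}$ of the blocks are decision variables, its feasible set is convex in $t$.

Theorem 1 also applies to a matrix with independent entries, each uniform on a disc centered at $0$. It shows that the spectral radius is stochastically nondecreasing in each radius. A circular complex Gaussian variable is a scale mixture of such entries, so the same holds for the variances of independent circular Gaussian entries.

We now show that pseudoconvexity is the right hypothesis.

**Theorem 2.** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $S\subset\mathbb F^n$ be nonempty, open and balanced over $\mathbb F$. The following are equivalent.*

(i) *For every $m$, every linear map $L:\mathbb F^m\to\mathbb F^n$ and every $z\in[0,1]^m$,*
$$\mathbb P(L(zU)\in S)\ge\mathbb P(LU\in S),$$
*where $U$ is uniform on $\{u\in\mathbb F^m:\max_i|u_i|<1\}$.*

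(ii) *$S$ is convex if $\mathbb F=\mathbb R$, and pseudoconvex if $\mathbb F=\mathbb C$.*

*Proof.* If (ii) holds, apply [15, Theorem 1] or Theorem 1 above to $L^{-1}S$.

Suppose that (ii) fails. The Minkowski functional $h$ of $S$ is upper semicontinuous and absolutely homogeneous, and $S=\{h<1\}$. We first find $a,v\in\mathbb F^n$ with $h(a)>0$, and a real quadratic form $\Gamma$ on $\mathbb F$ with negative mean over the unit ball, such that

$$\ln h(a+tv)\le\ln h(a)+\Gamma(t)+O(|t|^3),\qquad t\in\mathbb F,\ t\to0. \tag{4}$$

Put $u:=h$ in the real case and $u:=\ln h$ in the complex case. On some line, $u(a+tv)$ fails to be convex, respectively subharmonic. Hence there are a closed ball $B\subset\mathbb F$, with center $t_0$, and a function $H$ such that $u(a+tv)\le H(t)$ on $\partial B$ but not throughout $B$. Here $H$ is affine, respectively the real part of a polynomial.

For small $\eta>0$, the function $u(a+tv)-H(t)+\eta|t-t_0|^2$ attains its maximum over $B$ at an interior point. Moving this point to $t=0$, we get

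$$u(a+tv)\le u(a)+\operatorname{Re}(\alpha t+\beta t^2)-\eta|t|^2+O(|t|^3),$$

with $\beta=0$ in the real case. We have $h(a)>0$. In the complex case this holds because the maximum is finite. In the real case $h(a)=0$ would force $h$ to take negative values.

Scale $a$ and $v$ by a common factor so that $h(a)=1$, adjusting $\alpha$ and $\eta$ accordingly. Then replace $v$ by $v-\alpha a$. The identity

$$h\big(a+t(v-\alpha a)\big)=|1-\alpha t|\,h\Big(a+\frac{t}{1-\alpha t}\,v\Big)$$

gives (4). In the real case $\Gamma(t)=-\eta t^2$, and in the complex case $\Gamma(t)=\operatorname{Re}\big((\beta+\alpha^2/2)t^2\big)-\eta|t|^2$.

Now rescale $a$ and $v$ so that $h(a)=2$. Take $m=2$, $z=(1,0)$ and $LU:=U_1a+sU_2v$ with $s>0$ small. Let $d$ be the real dimension of $\mathbb F$. Then $\mathbb P(L(zU)\in S)=2^{-d}$.

Put $r:=|U_1|$ and $\omega:=rU_2/U_1$. The variable $\omega$ is uniform on the unit ball and independent of $r$. If $r\le1/4$ and $s$ is small, then $LU\in S$, because the open set $S$ contains the compact set $\{\xi a:|\xi|\le1/4\}$. If $r\ge1/4$, then (4) gives, for a constant $c_0$,

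$$h(LU)=r\,h(a+s\omega v/r)\le2r\exp\big(s^2\Gamma(\omega)/r^2+c_0s^3\big).$$

For small $s$, uniformly in $\omega$, the right side increases in $r\in[1/4,1]$ and is less than one at

$$r_s(\omega):=\tfrac12\big(1-4s^2\Gamma(\omega)-(c_0+1)s^3\big).$$

Therefore

$$\mathbb P(LU\in S)\ge\mathbb E[r_s(\omega)^d]=2^{-d}\big(1-4ds^2\,\mathbb E[\Gamma(\omega)]+O(s^3)\big)>2^{-d}$$

for small $s$, and (i) fails. □

## 3. Derivations for real and mixed data

Fix $0\le k\le n$. In this section $U$ has independent coordinates, uniform on $[-1,1]$ for $i\le k$ and uniform on the unit disc for $i>k$.

Consider vectors $W$ with independent coordinates such that $|W_i|\le1$ for all $i$, $W_i$ is real with mean zero for $i\le k$, and $W_i$ is rotation invariant for $i>k$. Let $\mathcal M$ be the family of all mixtures of their laws. It contains the law of every product $ZU$ with $Z\in[0,1]^n$ independent of $U$. For $k=n$ it thus contains Khintchine's family on the cube.

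**Theorem 3.** *Let $0<\varepsilon\le1/2$ and $\ell:=\ln(1/\varepsilon)$.*

(a) *There is an absolute constant $c$ such that, for every psh gauge $h$ on $\mathbb C^n$,*

$$\mathbb P(h(U)\ge1)\le\varepsilon\quad\Longrightarrow\quad\sup_{\mu\in\mathcal M}\mu\{h\ge D\}\le\varepsilon,\qquad D:=c\max\{1,(k/\ell)^{1/4}\}. \tag{5}$$

(b) *If $k\ge4800\,\ell$, there are real square matrices $A_1,\dots,A_k$ of rank at most one and a vector $z\in\{0,1\}^n$ such that $h(w):=\rho(w_1A_1+\dots+w_kA_k)$ satisfies*

$$\mathbb P(h(U)\ge1)\le\varepsilon\quad\text{and}\quad\mathbb P\Big(h(zU)\ge\tfrac1{17}(k/\ell)^{1/4}\Big)>1-\varepsilon.$$

Part (a) says that a chance constraint verified under the single law of $U$ holds for $W/D$ under every law in $\mathcal M$. No factor smaller than one can serve in (5), as $h(w)=\mathrm{const}\cdot|w_1|$ shows. Together with (b), this makes the order of $D$ optimal for all $k$ and $\varepsilon$. The rank one condition in (b) means that no parameter is repeated, in the sense of robust control. For comparison, guaranteeing the constraint at every point of the cube can cost a factor of order $(k/\ell)^{1/2}$, even when $h$ is a multiple of $|w_1+\dots+w_k|$.

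We prove (a) by comparing both $U$ and $W$ with a vector $\Theta$ of $n$ independent variables uniform on the unit circle. For $q>0$ write $\|X\|_q:=(\mathbb E|X|^q)^{1/q}$, and put

$$N_q:=\|h(\Theta)\|_q.$$

In the four lemmas below, $h$ is a psh gauge. We need Weissler's inequality [18]: if $0<p\le q<\infty$, $r=\sqrt{p/q}$, and $F$ is bounded and holomorphic in the unit disc, then $\|F(r\Theta_1)\|_q\le\|F(\Theta_1)\|_p$.

**Lemma 2.** (i) *If $0<p\le q$, then $N_q\le\sqrt{q/p}\,N_p$.*

(ii) *Let $X$ have independent rotation invariant coordinates with $|X_i|\le1$. Then $\|h(X)\|_q\le N_q$. If also $\mathbb E\ln|X_i|\ge-1$ for all $i$, then $\|h(X)\|_q\ge N_q/e$.*

*Proof.* (i) Let $p<q$ and $r=\sqrt{p/q}$. We show by induction on $n$ that $\|f(r\Theta)\|_q\le\|f(\Theta)\|_p$ whenever $\ln f$ is psh on $\mathbb C^n$.

For $n=1$ and $\delta>0$, let $F$ be the outer function with boundary modulus $f+\delta$. Subharmonicity of $\ln f$ gives $f\le|F|$ in the disc. Apply Weissler's inequality and let $\delta\to0$.

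For $n>1$, write $\Theta=(\Theta_1,\Theta')$. The case $n=1$ and Minkowski's integral inequality give

$$\|f(r\Theta)\|_q\le\big\|\,\|f(\Theta_1,r\Theta')\|_{L^p(\Theta_1)}\big\|_{L^q(\Theta')}\le\big\|\,\|f(\Theta_1,r\Theta')\|_{L^q(\Theta')}\big\|_{L^p(\Theta_1)}.$$

By induction the last expression is at most $\|f(\Theta)\|_p$. Taking $f=h$ and using homogeneity proves (i).

(ii) Since $h^q$ is psh, the mean $\mathbb E[h(r_1\Theta_1,\dots,r_n\Theta_n)^q]$ is nondecreasing in each $r_i\ge0$ and convex in $(\ln r_1,\dots,\ln r_n)$. The vector $X$ has the law of $(|X_i|\Theta_i)_i$, with $\Theta$ independent of $X$. Monotonicity gives the first bound. Jensen's inequality and monotonicity give $\mathbb E[h(X)^q]\ge\mathbb E[h(\Theta/e)^q]$, which is the second. □

**Lemma 3.** *Let $a,b\in\mathbb C^n$. If $h(a+\zeta b)\le1$ on a subset of the unit circle of normalized measure at least $1/4$, then $h(a)\le e^6$.*

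*Proof.* Put $\psi(\zeta):=\ln h(a+\zeta b)$ and $m:=\max_{|\zeta|=1}\psi(\zeta)$. We may assume $m>0$. At points of modulus $r<1$ the Poisson kernel is at least $(1-r)/(1+r)$. Hence

$$\max_{|\zeta|=r}\psi(\zeta)\le m-\frac m4\cdot\frac{1-r}{1+r}.$$

The function $\ln h(\xi a+b)$ is subharmonic in $\xi\in\mathbb C$ and equals $\psi(1/\xi)+\ln|\xi|$ for $\xi\ne0$. Comparing its maxima on $|\xi|=1$ and $|\xi|=1/r$ gives $m\le\max_{|\zeta|=r}\psi(\zeta)+\ln(1/r)$. Consequently,

$$m\le\frac{4(1+r)\ln(1/r)}{1-r}.$$

Letting $r\to1$ we obtain $m\le8$. The mean value inequality now gives $\psi(0)\le3m/4\le6$. □

**Lemma 4.** *There is an absolute constant $c_1$ such that $\mathbb P(h(U)\ge1)\le\varepsilon\le1/2$ implies $N_{2\ell}\le c_1$.*

*Proof.* For $i\le k$, let $V_i\in\mathbb C$ be formed by the first two coordinates of a uniform point on the unit sphere of $\mathbb R^3$. Take these points independent of each other and of $U$. Define

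$$(X_i,Y_i):=(V_i/2,\ \overline{V_i}/2)\ \text{ for } i\le k,\qquad (X_i,Y_i):=(U_i,0)\ \text{ for } i>k.$$

For $|\xi|=1$, Archimedes' theorem shows that $\operatorname{Re}(\xi V_i)$ is uniform on $[-1,1]$. Hence $\xi X+\bar\xi Y$ has the law of $U$. By homogeneity, $h(X+\zeta Y)$ has the law of $h(U)$ for every $|\zeta|=1$.

By Fubini's theorem, the normalized measure of $\{|\zeta|=1:h(X+\zeta Y)\ge1\}$ has expectation at most $\varepsilon$. So it exceeds $3/4$ with probability at most $4\varepsilon/3$. Lemma 3 yields

$$\mathbb P(h(X)>e^6)\le4\varepsilon/3\le\varepsilon^{1/2}. \tag{6}$$

The coordinates of $X$ are independent, rotation invariant and bounded by one. For $i>k$ we have $\mathbb E\ln|X_i|=-1/2$, and for $i\le k$,

$$\mathbb E\ln|X_i|=\tfrac12\int_0^1\ln(1-u^2)\,du-\ln2=-1.$$

Put $q:=\ell/8$ and $M:=\|h(X)\|_q<\infty$. By Lemma 2,

$$\|h(X)\|_{2q}\le N_{2q}\le\sqrt2\,N_q\le\sqrt2\,eM\le4M.$$

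The Cauchy–Schwarz inequality and (6) now give

$$M^q\le e^{6q}+(4M)^q\varepsilon^{1/4}=e^{6q}+(4e^{-2})^qM^q.$$

Thus $M\le e^6\big(1-(4e^{-2})^q\big)^{-1/q}$. This bound decreases in $q$, and $q\ge(\ln2)/8$, so $M$ is at most an absolute constant. Finally, Lemma 2 gives $N_{2\ell}\le4N_q\le4eM$. □

The next lemma produces the exponent $1/4$. Adding rotation invariant noise cannot decrease the mean of a psh function. After such smoothing, a centered perturbation of size $\tau$ changes the density only by $O(\tau^2)$, and its $\chi^2$ cost is $O(\tau^4)$ per coordinate.

**Lemma 5.** *There is an absolute constant $c_2$ such that, for every $W$ with law in $\mathcal M$, every $0<\tau\le1$ and every $q>0$,*

$$\mathbb E[h(\tau W)^q]\le e^{c_2k\tau^4}(2N_{2q})^q.$$

*Proof.* The inequality is preserved by mixtures, so we may assume that $W$ has independent coordinates as in the definition of $\mathcal M$. In this proof $C$ denotes absolute constants that may change from line to line.

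For $x\in\mathbb C$ put $d(x):=(1-|x|^2)_+$ and $\kappa(x):=(5/\pi)d(x)^4$. Let $\xi_1,\dots,\xi_k$ have density $\kappa$ and be independent of each other and of $W$. Put $\xi_i:=0$ for $i>k$. The function $\zeta\mapsto h(\tau W+\zeta\xi)^q$ is subharmonic, and $\zeta\xi$ has the law of $\xi$ for $|\zeta|=1$. Therefore

$$\mathbb E[h(\tau W)^q]\le\mathbb E[h(\tau W+\xi)^q]. \tag{7}$$

For $i\le k$, the variable $\tau W_i+\xi_i$ has density $f_i(x)=\mathbb E[\kappa(x-\tau W_i)]$, which vanishes outside the disc $B:=\{|x|\le2\}$. The function $\kappa$ is twice continuously differentiable, its second derivatives are bounded by $Cd^2$, and $d$ is $2$-Lipschitz. Since $\mathbb E[W_i]=0$, Taylor's formula gives $|f_i-\kappa|\le C\tau^2(d+2\tau)^2$. Hence

$$(f_i-\kappa)^2\le C\tau^4(\kappa+\tau^4).$$

Put $\tilde\kappa:=(\kappa+\tau^4)\mathbb 1_B$, which has total mass $a:=1+4\pi\tau^4$. On $B$ we have

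$$(f_i-\tilde\kappa)^2\le2(f_i-\kappa)^2+2\tau^8\le C\tau^4\tilde\kappa.$$

It follows that, for an absolute constant $c_2$,

$$\int_B\frac{f_i^2}{\tilde\kappa/a}=a\Big(\int_B\frac{(f_i-\tilde\kappa)^2}{\tilde\kappa}+2-a\Big)\le a(1+C\tau^4)\le e^{2c_2\tau^4}. \tag{8}$$

Let $X$ have independent coordinates, with density $\tilde\kappa/a$ for $i\le k$ and with the law of $\tau W_i$ for $i>k$. By (8), the density of the law of $\tau W+\xi$ with respect to the law of $X$ has second moment at most $e^{2c_2k\tau^4}$. The Cauchy–Schwarz inequality gives

$$\mathbb E[h(\tau W+\xi)^q]\le e^{c_2k\tau^4}\|h(X)\|_{2q}^q.$$

Lemma 2(ii), applied to $X/2$, gives $\|h(X)\|_{2q}\le2N_{2q}$. With (7), this proves the lemma. □

*Proof of Theorem 3.* (a) Put $\tau:=1/\max\{1,(k/\ell)^{1/4}\}$, so that $k\tau^4\le\ell$. Lemma 5 with $q=\ell$ and Lemma 4 give

$$\mathbb E[h(\tau W)^\ell]\le(2c_1e^{c_2})^\ell.$$

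Take $c:=2c_1e^{c_2+1}$. By Markov's inequality, $\mathbb P(h(W)\ge c/\tau)\le e^{-\ell}=\varepsilon$.

(b) Put $m:=\lfloor k/2\rfloor$, so that $m\ge k/3\ge1600\,\ell$. Denote the first $2m$ coordinates of $w$ by $x_1,\dots,x_m,y_1,\dots,y_m$. Let $\Pi$ be the $m\times m$ cyclic shift matrix, and put $\Lambda:=5\sqrt{m\ell}$ and $\gamma:=e^{-\Lambda/m}$. Define

$$A(w):=\tfrac12(I-\gamma\Pi)^{-1}\big(\operatorname{diag}(x)-\gamma\operatorname{diag}(y)\Pi\big).$$

The coefficient of each coordinate is a real matrix of rank at most one. Expanding the determinant of the cyclic bidiagonal matrix $(I-\gamma\Pi)(I+2\lambda A(w))$, we find

$$(1-e^{-\Lambda})\det(I+2\lambda A(w))=\chi(\lambda):=\prod_{j=1}^m(1+\lambda x_j)-e^{-\Lambda}\prod_{j=1}^m(1+\lambda y_j).$$

So the nonzero eigenvalues of $A(w)$ are the numbers $-1/(2\lambda)$ with $\chi(\lambda)=0$.

First let $w=U$. For $r=1,2,\dots$, the sum $s_r:=\sum_j(x_j^r-y_j^r)$ has $m$ independent centered terms in $[-2,2]$. By Hoeffding's inequality [11],

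$$\mathbb P(|s_r|\ge r\Lambda)\le2e^{-r^2\Lambda^2/(8m)}\le2\varepsilon^{3r}.$$

These bounds sum to $2\varepsilon^3/(1-\varepsilon^3)\le\varepsilon$. Outside an event of probability at most $\varepsilon$ we therefore have, for all $|\lambda|\le1/2$,

$$\Big|\sum_{j=1}^m\big[\ln(1+\lambda x_j)-\ln(1+\lambda y_j)\big]\Big|\le\sum_{r\ge1}\frac{|s_r|}{r2^r}<\Lambda.$$

Then $\chi$ has no zero with $|\lambda|\le1/2$, and $\rho(A(U))<1$.

Now let $z$ set the coordinates $y_j$ to zero and leave the others unchanged. Then $\chi(\lambda)=\prod_j(1+\lambda x_j)-e^{-\Lambda}$. By Hoeffding's inequality, $\sum_jx_j^2\ge m/4$ with probability at least $1-e^{-m/72}>1-\varepsilon$. Put

$$\lambda_0:=\sqrt{8\Lambda/m}=\sqrt{40}\,(\ell/m)^{1/4}\le1.$$

On that event,

$$\prod_j(1+\lambda_0x_j)\cdot\prod_j(1-\lambda_0x_j)\le e^{-\lambda_0^2m/4}=e^{-2\Lambda}.$$

Both products are nonnegative, so one of them is at most $e^{-\Lambda}$. Since $\chi(0)>0$, the polynomial $\chi$ has a nonzero root in $[-\lambda_0,\lambda_0]$. Hence

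$$\rho(A(zU))\ge\frac1{2\lambda_0}\ge\frac1{17}(k/\ell)^{1/4}.\qquad\square$$

The multipliers $\zeta$ in (2) cannot be dropped if Theorem 3(a) is to hold. For real $w_1,w_2$ and $R>1$, the matrix

$$\begin{pmatrix}-1&Rw_1&R^2w_2\\ Rw_1&-1&0\\-R^2w_2&0&-1\end{pmatrix}$$

is Hurwitz if and only if $R^2w_1^2-R^4w_2^2<1$. Under the uniform law on the square this fails with probability at most $1/R$. For $w=(U_1,0)/D$ with $D\le R$, it fails with probability $1-D/R$. Since $R$ is arbitrary, no fixed shrinking factor works for the bare stability test, even with two parameters. We also note that the constant $c$ produced by our proof is large, and we have not tried to optimize it.

We close with the origin of the tools. The analytic content of Theorem 1 is Berndtsson's theorem. It was used earlier to obtain log-concavity of volumes of circled sets by Cordero-Erausquin [10] and by Berman and Berndtsson [5]. A passage from convexity to monotonicity, similar in spirit, appears in Berndtsson and Lempert [8]. Lemma 2(i) is the usual tensorization of [18]. Lemma 3 is an inequality of Remez type (cf. [9]). Deriving tail comparisons from moment comparisons, as in Lemma 4 and Theorem 3(a), is an idea of Asmar and Montgomery-Smith [1]. To our knowledge, the Uniformity Principle for pseudoconvex sets, the characterization in Theorem 2, and both bounds in Theorem 3 are new.
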